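\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathsf D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\Sp}{\operatorname{Sp}(2d,\R)}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tn}[1]{\|#1\|_{\alpha}}

\title{Dichotomy Theorem for Metaplectic Neural Operators:\\
Only Non-Free Transforms Give Uniform Universality}
\author{Claude}
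\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which metaplectic transforms allow neural operators on a bounded
domain $\Omega\subset\R^d$ to approximate all bounded linear operators
uniformly on the unit ball of $L^2(\Omega)$. Given a family of symplectic
matrices containing the identity, let $V$ be the span of the rows of the upper
right blocks of its \emph{non-free} members. If $V\ne\R^d$, a change of
variables of norm one lies at distance at least one from every network,
whatever its depth, width, bounded symbols and Lipschitz activation. This
covers Fourier, nondegenerate fractional Fourier and all free metaplectic
neural operators. If $V=\R^d$, and the family contains a free matrix or
$\partial\Omega$ is $C^1$, every bounded linear operator is represented exactly,
with depth and width independent of the operator. For activations such as ReLU
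and GELU, every neural operator with arbitrary bounded linear branches is then
reproduced exactly at a constant-factor cost in depth and width. On a cube,
seventeen partial Fourier branches with two channels represent any bounded
linear operator. The separation persists on compact input sets: on convex
domains, free networks with bounded layer norms need depth at least
$c\log\lambda$, at any width, to shear inputs of frequency $\lambda$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A neural operator is a map between function spaces assembled from pointwise
nonlinearities and linear nonlocal branches. Universality theorems guarantee
its accuracy on compact sets of inputs, and on a compact subset of $L^2$ the
high frequencies are uniformly small. Transport and wave equations, however,
carry oscillations without damping them. For such problems an accuracy
guarantee that does not depend on the resolution should hold on a ball of
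$L^2$. This paper studies how approximation on balls depends on the transform
used in the nonlocal branch.

The networks have the usual form~\cite{Kovachki2023}
$$
\cN=\mathcal Q\circ\mathcal L_L\circ\cdots\circ\mathcal L_1\circ\mathcal R,
\qquad
\mathcal L_i(v)=\sigma\Bigl(W_iv+b_i+\sum_j\cK_{S_{ij},P_{ij}}v\Bigr),
$$
with pointwise lifting $\mathcal R$ and projection $\mathcal Q$. Following
Abdeljawad and Rezoug~\cite{AR}, each branch is a metaplectic multiplier
between zero extension from $\Omega$ and restriction to $\Omega$:
\begin{equation}\label{eq:branch}
\cK_{S,P}=\mathsf R_\Omega\widehat S^{-1}M_P\widehat S\,\mathsf E_\Omega,
\qquad
S=\begin{pmatrix}A&B\\ *&*\end{pmatrix}\in\Sp .
\end{equation}
Here $M_P$ is multiplication by a bounded matrix symbol. We call $\cN$ a
metaplectic neural operator (MpNO). The matrix $S$ is \emph{free} if $B$ is
invertible, as it is for the Fourier transform. It is proved in~\cite{AR} that
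each free matrix gives universality on compact sets. As noted there, this does
not decide whether one transform is more efficient than another, nor what
happens when a transform degenerates.

We show that the transform matters, and that the gain comes from the degenerate
transforms. For a family $\cS\subset\Sp$ put
\begin{equation}\label{eq:V}
V_S:=\operatorname{range}(B^{\mathsf T}),
\qquad
V(\cS):=\operatorname{span}\bigcup\{V_S:S\in\cS\text{ is not free}\}.
\end{equation}
The branch of $S$ is nonlocal along $V_S$. Free matrices, whose branches are
nonlocal in all directions, contribute nothing to $V(\cS)$. Assume that $\cS$
contains the identity, whose branches are pointwise multiplications, and that
$\cS$ contains a free matrix or $\partial\Omega$ is $C^1$. Our main result,
Theorem~\ref{thm:main}, is the following alternative.
\begin{itemize}
\item If $V(\cS)\ne\R^d$, there is a linear operator $T$ of norm one with
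$\sup_{\|a\|_{L^2}\le1}\|Ta-\cN(a)\|_{L^2}\ge1$ for every MpNO built from
$\cS$. No network improves on the zero map.
\item If $V(\cS)=\R^d$, every bounded linear operator on $L^2(\Omega)$
\emph{equals} a network of fixed depth and width. When
$\sigma(t)-\sigma(-t)=t$, as for ReLU, GELU and softplus, every nonlinear
neural operator with arbitrary bounded linear branches equals an MpNO that is
deeper and wider by a constant factor.
\end{itemize}
In the second case, then, no other choice of bounded linear branches, including
wavelet multipliers and general integral kernels, can enlarge the class of
networks or save more than a constant factor in depth and width.

The partial Fourier transforms illustrate the result. On the square, branches
with symbols $P(\xi_1,x_2)$ and $P(x_1,\xi_2)$ represent every bounded operator
in seventeen layers with two channels (Corollary~\ref{cor:cube}). Networks with
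symbols $P(\xi_1,\xi_2)$ cannot approximate a shear, even if all free
transforms are added. For products of one-dimensional fractional Fourier
transforms, $V_S$ is spanned by the axes whose angle has nonzero sine. Thus the
second alternative requires some angles to be exactly degenerate. Two non-free
transforms are necessary for it, two suffice when $d\ge2$, and it never occurs
when $d=1$.

The separation is also visible on the compact sets considered in~\cite{AR}.
Theorem~\ref{thm:compact} shows that, on a convex domain, free networks that
shear inputs of frequency $\lambda$ need either depth at least $c\log\lambda$
or growing layer norms, and at fixed depth the growth is polynomial in
$\lambda$. Width is of no help. One non-free branch performs the same shear
exactly. In the other direction, Corollary~\ref{cor:pde} approximates
semilinear evolutions uniformly on balls of $L^2$, with no smoothing assumption
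on the linear part.

The lower bound follows rapidly oscillating inputs through the network. The
nonlinearities create harmonics of the carrier frequency. Since $\Omega$ is
bounded, the free branches keep the envelopes of these harmonics in a compact
set, so no other carrier can appear. A non-free branch, in contrast, can shift
one frequency variable by an arbitrary function of another. Such shifts fold
the frequency lattice into a single row. The space that they free is then used
to realize an arbitrary matrix through discrete Fourier transforms and
permutations.

In the positive results the symbols depend on the target and are only bounded
and measurable, so no parameter count is asserted. This cannot be avoided:
networks with countably many prescribed transforms and symbol atoms form a
separable set for the uniform norm on the ball, while the space of bounded
operators is not separable. The lower bounds allow the same arbitrary symbols.
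We do not claim that all nonlinear Lipschitz operators can be approximated on
balls.

\subsection{Related work}

Compact-uniform universality goes back to Chen and Chen~\cite{ChenChen}. It was
proved for Fourier neural operators~\cite{FNO} by Kovachki, Lanthaler and
Mishra~\cite{KLM}, and Lanthaler, Li and Stuart~\cite{LLS} showed that one
spatial average is enough. The closest work is~\cite{AR}, which realizes that
average by a free metaplectic branch. We use its architecture, and
Lemma~\ref{lem:periodic} applies its cutoff on the difference set to all
Fourier modes at once. Fractional Fourier branches appear in
CoNO~\cite{CoNO}. The branches of factorized Fourier neural
operators~\cite{FFNO} use one-dimensional transforms, but their symbols do not
depend on the remaining position variables. They are therefore Fourier
multipliers in the sense used here.

De Feo~\cite{deFeo} proved that approximation of derivatives in operator norm
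fails, already for linear targets, because of finite rank or because of the
separability just mentioned. Neither obstruction applies to branches with
arbitrary bounded symbols. Our lower bound holds for this nonseparable class
and is witnessed by explicit transport operators. Its proof uses the profile
space of two-scale convergence~\cite{Allaire}. The quantitative version uses a
directional form of the fact that suitable indicator functions are multipliers
on spaces of smoothness below $1/2$~\cite{Strichartz}. Picard iteration was
used for neural operator approximation of parabolic equations in~\cite{FTO}.

Several ideas in the exact representation come from other fields.
Ab\'ert~\cite{Abert} and Komj\'ath~\cite{Komjath} wrote every permutation of the
square of an infinite abelian group as a bounded product of horizontal and
vertical slides, and our folding step is modeled on such slides. Nehoran, Slote
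and Yuen~\cite{NSY} approximated every finite-dimensional unitary by a
constant-depth quantum circuit with fan-out, using a Gaussian encoding in a
much larger space. We also exchange depth for auxiliary space by a Gaussian
construction. Ours uses the projection argument in Rietz's proof of
Grothendieck's inequality~\cite{Rietz}, together with Bluestein's chirp
identity~\cite{Bluestein}. Without auxiliary space, the factorization of
$n\times n$ matrices into circulant and diagonal factors in~\cite{HP} has length
proportional to $n$.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the networks and proves the auxiliary
factorization and propagation results. Section~\ref{sec:main} states and proves
the dichotomy, its consequences and the separation on compact sets.

\section{Preliminaries and auxiliary results}\label{sec:prelim}

Throughout, $\Omega\subset\R^d$ is a nonempty, bounded, connected open set with
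Lipschitz boundary. We write $\T=\R/\Z$, $e(t)=e^{2\pi it}$ and
$\D=(2\pi i)^{-1}\nabla$. The Fourier transform has kernel $e(-x\cdot\xi)$.
Further, $\tau_hv=v(\cdot-h)$ and $\mathcal C_Qv=e^{\pi ix\cdot Qx}v$ for real
symmetric $Q$. An unadorned norm $\|\cdot\|$ is an $L^2$ norm or an operator
norm. We identify $\C^q$ with $\R^{2q}$.

\subsection{Normal form of a metaplectic multiplier}

For a subspace $V\subset\R^d$ write $x=(x',x'')\in V^\perp\times V$. Let
$\mathfrak M_V$ be the algebra of operators $P(x',\D'')$ with
$P\in L^\infty(\R^d)$, that is, of multiplication operators conjugated by the
Fourier transform in $x''$. This algebra is commutative. It contains $\tau_h$
for $h\in V$, multiplication by $e(\ell\cdot x)$ for $\ell\in V^\perp$, and all
bounded functions $F(v\cdot\D,\ell\cdot x)$ for nonzero $v\in V$ and
$\ell\in V^\perp$.

\begin{lemma}[Normal form]\label{lem:normal}
For every $S\in\Sp$ there are a symmetric matrix $Q_S$ and an invertible matrix
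$G_S$ such that, in the coordinates $V_S^\perp\times V_S$,
$$
\widehat S^{-1}M_P\widehat S
=\mathcal C_{-Q_S}\,(P\circ G_S)(x',\D'')\,\mathcal C_{Q_S}
\qquad\text{for all }P\in L^\infty.
$$
If $S$ is free, then $Q_S=B^{-1}A$ and the middle factor is a Fourier
multiplier.
\end{lemma}

\begin{proof}
Metaplectic covariance~\cite[Chapter~4]{Folland} gives
$\widehat S^{-1}e(\zeta\cdot x)\widehat S=e(\zeta\cdot(Ax+B\D))$ for
$\zeta\in\R^d$. Since $\ker B=V_S^\perp$, invertible row operations bring
$(A\ B)$ to the form
$$
\begin{pmatrix}A_{11}&A_{12}&0&0\\ A_{21}&A_{22}&0&I\end{pmatrix}.
$$
They preserve the symmetry of $AB^{\mathsf T}$, so $A_{12}=0$ and $A_{22}$ is
symmetric. The rank is $d$, so $A_{11}$ is invertible, and further row
operations give $A_{11}=I$ and $A_{21}=0$. Hence
$Ax+B\D=G_S(x',\D''+A_{22}x'')$ with $G_S$ invertible. With
$Q_S=\operatorname{diag}(0,A_{22})$, the asserted identity holds for the symbols
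$P(\eta)=e(\zeta\cdot\eta)$. Their span is weak-$*$ dense in $L^\infty$, and both
sides are weak-$*$ continuous in $P$.
\end{proof}

\subsection{Neural operators and linear networks}

The activation $\sigma:\R\to\R$ is globally Lipschitz and acts on each real
channel. Fix a smooth positional vector $p$ on $\overline\Omega$. As
in~\cite{AR}, the lifting and the projection apply finite neural networks to
$(v(x),p(x))$, with activated and affine output respectively, and the biases
are affine functions of $p(x)$.

\begin{definition}[Networks]\label{def:networks}
A \emph{neural operator} of depth $L$ and width $\max_i n_i$ is a map
$\mathcal Q\circ\mathcal L_L\circ\cdots\circ\mathcal L_1\circ\mathcal R$, where
$\mathcal L_i(v)=\sigma(T_iv+b_i)$ and
$T_i:L^2(\Omega;\R^{n_{i-1}})\to L^2(\Omega;\R^{n_i})$ is any bounded linear
operator. It is an \emph{$\cS$-MpNO} if all $n_i$ are even and each $T_i$ is a
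constant matrix $W_i$ plus a finite sum of branches \eqref{eq:branch} with
$S\in\cS$ and $P\in L^\infty$. A \emph{linear $\cS$-network} is a composition
of layers, each a finite sum of such branches. Its depth is the number of
layers, and its width is the largest number of complex channels.
\end{definition}

Every bounded symbol lies in a finite-parameter class in the sense
of~\cite{AR}, with its entries as atoms. Constant complex matrices applied
before or after a branch can be absorbed into its symbol.

\subsection{Exact periodic multipliers}

\begin{lemma}[Periodization]\label{lem:periodic}
Write $x=(x_1,x_2)\in\R^k\times\R^{d-k}$. For each bounded measurable $F$ on
$\Z^k\times\R^{d-k}$ there is $\widetilde F\in L^\infty(\R^d)$, with
$\|\widetilde F\|_\infty\le C_k\|F\|_\infty$, such that the compression of
$\widetilde F(\D_1,x_2)$ to $L^2((0,1)^k\times\R^{d-k})$ multiplies the $n$th
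Fourier coefficient in $x_1$ by $F(n,x_2)$.
\end{lemma}

\begin{proof}
Take a Schwartz function $\varphi$ whose inverse Fourier transform
$\check\varphi$ equals one on $[-1,1]^k$, and put
$\widetilde F(\xi,x_2)=\sum_n\varphi(\xi-n)F(n,x_2)$. The operator
$\varphi(\D_1-n)$ has kernel $\check\varphi(x_1-y_1)e(n\cdot(x_1-y_1))$. On the
unit cube this is the kernel of the projection onto the $n$th Fourier mode. The
series for $\widetilde F$ converges boundedly and pointwise, so the
corresponding series of operators converges strongly.
\end{proof}

\subsection{Auxiliary results for the exact representation}

\subsubsection{Finite matrices}

A matrix $\Gamma$ indexed by finite sets $I\times J$ is a \emph{character
matrix} if there are $N\ge1$, injections $s:J\to\{0,\dots,N-1\}$ and
$s':I\to\{0,\dots,N-1\}$, and a permutation $\varpi$ of $\{0,\dots,N-1\}$ such
that
\begin{equation}\label{eq:character}
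\Gamma_{ij}=\frac1N\sum_{t=0}^{N-1}e\Bigl(\frac{s(j)t-s'(i)\varpi(t)}N\Bigr).
\end{equation}

\begin{lemma}[Expansion in character matrices]\label{lem:character}
Every finite complex matrix $M$ can be written as
$M=\sum_{r\ge0}\lambda_r\Gamma_r$, with character matrices $\Gamma_r$ and
$0\le\lambda_r\le\frac4\pi3^{-r}\|M\|$.
\end{lemma}

\begin{proof}
Submatrices of character matrices are character matrices, so we may pad $M$
with zeros and assume that it is $n\times n$. It suffices to find, when
$\|M\|\le1$, a character matrix with $\|M-\frac4\pi\Gamma\|\le\frac13$. The
expansion then follows by applying this to the normalized residuals.

Let $g,g''$ be independent standard complex Gaussian vectors in $\C^n$ and put
$g'=\overline Mg+(I-\overline MM^{\mathsf T})^{1/2}g''$. Then $g'$ is standard and
$\E g_j\overline{g_i'}=M_{ij}$. Set
$$
z_j=\frac{g_j}{|g_j|},\qquad h_j=z_j-\frac{\sqrt\pi}2g_j,
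$$
and define $z_i',h_i'$ from $g'$ in the same way. Since $\E|g_j|=\sqrt\pi/2$, the
$h_j$ are independent and centered, $\E|h_j|^2=1-\pi/4$, and
$\E h_j\overline{g_j}=0$. Each $g_i'$ is a multiple of $g_j$ plus a variable
independent of $g_j$, so $\E h_j\overline{g_i'}=0$. By symmetry,
$\E g_j\overline{h_i'}=0$. Therefore
$$
\E z_j\overline{z_i'}=\frac\pi4M_{ij}+\E h_j\overline{h_i'}.
$$
By Cauchy--Schwarz, the last term is a matrix of norm at most $1-\pi/4$. Thus
$Z_{ij}:=\E z_j\overline{z_i'}$ satisfies
$\|M-\frac4\pi Z\|\le\frac4\pi-1<\frac13$. It remains to approximate $Z$
entrywise by character matrices.

For a large integer $q$ take $N=q^n$ and $s(j)=s'(j)=q^{j-1}$, and put
$z(t)=(e(s(j)t/N))_{j\le n}$. For fixed nonzero $k\in\Z^n$ and large $q$, the
number $\sum_jk_jq^{j-1}$ is not divisible by $N$. By Weyl's criterion, the
points $z(t)$, $0\le t<N$, become equidistributed on the $n$-torus. The random
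vectors $z$ and $z'$ are both uniform on this torus. Partition it into finitely
many boxes $E_a$ of positive measure and diameter at most $\delta$, and set
$$
N_{ab}=\bigl\lfloor(1-\delta)N\,\mathbb P(z\in E_a,\ z'\in E_b)\bigr\rfloor.
$$
For large $q$, both $\sum_bN_{ab}$ and $\sum_bN_{ba}$ are at most
$\#\{t:z(t)\in E_a\}$. Hence there is a permutation $\varpi$ such that, for all
$a,b$, at least $N_{ab}$ values of $t$ satisfy $z(t)\in E_a$ and
$z(\varpi(t))\in E_b$. These counts cover all but $\delta N+o(N)$ values of $t$.
Consequently $\Gamma_{ij}=Z_{ij}+O(\delta)+o(1)$ as $q\to\infty$.
\end{proof}

\subsubsection{Row and column operators}

Let $d_1,d_2\ge1$ and $H=\ell^2(\Z^{d_1}\times\Z^{d_2})$, with basis
$\delta_{m,n}$. A bounded family $(f_m)$ in $L^\infty(\T^{d_2})$ defines the
\emph{column operator}
$$
\delta_{m,n}\longmapsto\sum_h\widehat{f_m}(h)\,\delta_{m,n+h},
$$
of norm $\sup_m\|f_m\|_\infty$. We call $f_m$ its symbol on column $m$. The
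choice $f_m(y)=e(h\cdot y)$ \emph{shifts column $m$ by $h$}. \emph{Row operators}
are defined by exchanging the two indices. Each class is a $*$-algebra. Under
Fourier series, $H=L^2(\T^{d_1}\times\T^{d_2})$, and the two classes consist of
the periodic operators $F(\D_1,x_2)$ and $F(x_1,\D_2)$. The projection $\Pi$
onto $H_0:=\overline{\operatorname{span}}\{\delta_{m,0}\}$ is a row operator.

\begin{lemma}[Parallel character embeddings]\label{lem:embedding}
For each $b$ in a countable set, let $N_b\ge1$, a finite set
$J_b\subset\Z^{d_1}$, an injection $s_b:J_b\to\{0,\dots,N_b-1\}$ and $c_b\ge0$
be given. Assume $\sum_{b:\,j\in J_b}c_b\le C_1$ for all $j$. Let $\beta$ be an
injection of $\{(b,t):0\le t<N_b\}$ into $\Z^{d_1}$. Then there are column
operators $X_1,X_3,X_5$ and row operators $X_2,X_4$ such that $X=X_5\cdots X_1$
satisfies
$$
X\delta_{j,0}=\sum_{b:\,j\in J_b}\frac{c_b}{\sqrt{N_b}}
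\sum_{t=0}^{N_b-1}e\Bigl(\frac{s_b(j)t}{N_b}\Bigr)\delta_{\beta(b,t),0}.
$$
Here $\|X_1\|\le C_1$, and the other norms are bounded by an absolute constant.
\end{lemma}

\begin{proof}
Regard the labels $b$ as distinct points of $\Z^{d_1}$, and identify $\Z$ with
the first axis of $\Z^{d_2}$. Choose integers $o_b$ such that the intervals
$o_b+(-N_b,2N_b)$ are disjoint. Abbreviate $s=s_b(j)$.

Let $X_1$ have the symbol
$\sum_{b:\,j\in J_b}c_b\,e(s^2/(2N_b))\,e((o_b+s)y_1)$ on column $j$. The row
number $o_b+s$ determines $(b,j)$. Let $X_2$ shift this row by $b-j$ and fix the
other rows. Let $X_3$ have the symbol
$$
N_b^{-1/2}\sum_{|k|<N_b}e\Bigl(-\frac{k^2}{2N_b}+ky_1\Bigr)
$$
on column $b$, and zero on the other columns. These symbols are uniformly
bounded. Indeed, if $|\phi''|=1/N$ on an interval of length at most $2N$, the
sum of $e(\phi(k))$ over its integer points is $O(\sqrt N)$, by van der Corput's
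second derivative test~\cite[Theorem~2.2]{GK}. We obtain
$$
X_3X_2X_1\delta_{j,0}
=\sum_{b:\,j\in J_b}\frac{c_b}{\sqrt{N_b}}\sum_{|t-s|<N_b}
e\Bigl(\frac{st}{N_b}-\frac{t^2}{2N_b}\Bigr)\delta_{b,o_b+t}.
$$
The inner sum includes every $t\in[0,N_b)$, and all its indices lie in
$(-N_b,2N_b)$. For $0\le t<N_b$, let $X_4$ multiply row $o_b+t$ by
$e(t^2/(2N_b))$ and shift it by $\beta(b,t)-b$. Let it annihilate the other
rows. By disjointness of the intervals, this removes exactly the terms with
$t\notin[0,N_b)$. Finally, let $X_5$ shift column $\beta(b,t)$ by $-(o_b+t)$ and
fix the other columns.
\end{proof}

\begin{lemma}[Folding]\label{lem:folding}
There are column operators $A_1,A_2,A_3$ and row operators $B_1,B_2$, all
contractions, such that $R:=\Pi(A_1B_1+A_3B_2A_2)$ is an isometry of $H$ into
$H_0$.
\end{lemma}

\begin{proof}
In this proof $|\cdot|$ is the maximum norm. Choose $g:\Z^{d_2}\to\Z^{d_1}$ such
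that the cubes $C_n=g(n)+\{m:|m|\le|n|\}$ are disjoint and have negative first
coordinate. Let $B_1$ shift row $n$ by $g(n)$. Let $A_1$ shift every column in
$C_\nu$ by $-\nu$ and annihilate the other columns. The vector
$A_1B_1\delta_{m,n}$ survives $\Pi$ exactly when $m+g(n)\in C_n$. Thus
$\Pi A_1B_1\delta_{m,n}$ equals $\delta_{m+g(n),0}$ if $|m|\le|n|$, and zero
otherwise.

Next choose $g':\Z^{d_1}\to\Z^{d_2}$ such that the sets
$C_m'=g'(m)+\{n:|n|<|m|\}$ are disjoint. Choose an injection
$h:\Z^{d_2}\to\Z^{d_1}$ with positive first coordinate. Let $A_2$ shift column
$m$ by $g'(m)$. Let $B_2$ shift each row $\nu\in C_\mu'$ by $h(\nu)-\mu$, and let
$A_3$ shift column $h(\nu)$ by $-\nu$. Both annihilate the remaining rows or
columns. With $\nu=n+g'(m)$, the vector $B_2A_2\delta_{m,n}$ is zero or equals
$\delta_{m-\mu+h(\nu),\nu}$, where $\nu\in C_\mu'$. It survives $\Pi A_3$ exactly
when $\mu=m$. Thus $\Pi A_3B_2A_2\delta_{m,n}$ equals $\delta_{h(\nu),0}$ if
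$|n|<|m|$, and zero otherwise.

It follows that $R$ maps the basis of $H$ injectively into the basis of $H_0$.
\end{proof}

\begin{proposition}[Factorization on the lattice]\label{prop:lattice}
Every contraction $T$ on $H$ is a product of seventeen matrices of size at most
$2\times2$, whose entries are alternately column operators and row operators.
The norms of the entries are bounded by an absolute constant.
\end{proposition}

\begin{proof}
Let $T'=RTR^*$, which we regard as a contraction on $H_0=\ell^2(\Z^{d_1})$.
Write $1_F$ for the coordinate projection onto $F$. Choose finite sets
$\emptyset=F_0\subsetneq F_1\subsetneq\cdots$ exhausting $\Z^{d_1}$ such that
$$
\|(I-1_{F_{\mu+1}})T'1_{F_\mu}\|\le4^{-\mu},\qquad
\|1_{F_\mu}T'(I-1_{F_{\mu+1}})\|\le4^{-\mu}.
$$
This is possible inductively because $1_{F_\mu}$ has finite rank. With
$J_\mu=F_\mu\setminus F_{\mu-1}$ we get
$\|1_{J_\mu}T'1_{J_\nu}\|\le4^{1-|\mu-\nu|}$ for all $\mu,\nu\ge1$.
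Lemma~\ref{lem:character} gives
$$
1_{J_\mu}T'1_{J_\nu}=\sum_{r\ge0}c_{\mu\nu r}^2\Gamma_{\mu\nu r},
\qquad
0\le c_{\mu\nu r}\le\frac4{\sqrt\pi}\,2^{-|\mu-\nu|}3^{-r/2}.
$$
The sums of these coefficients over $(\mu,r)$ and over $(\nu,r)$ are bounded by
an absolute constant.

For $b=(\mu,\nu,r)$ let $N_b,s_b,s_b',\varpi_b$ be the data of $\Gamma_b$ in
\eqref{eq:character}. Fix an injection $\beta$ as in Lemma~\ref{lem:embedding}.
Apply that lemma to $(J_\nu,s_b,c_b,\beta)$ to get $X$. Apply it to
$(J_\mu,s_b',c_b,\beta')$, where $\beta'(b,t)=\beta(b,\varpi_b^{-1}(t))$, to get
$Y$. For $j\in J_\nu$ and $i\in J_\mu$, only the labels $(\mu,\nu,r)$ contribute
to both $X\delta_{j,0}$ and $Y\delta_{i,0}$. Hence
$$
\langle X\delta_{j,0},Y\delta_{i,0}\rangle
=\sum_rc_{\mu\nu r}^2(\Gamma_{\mu\nu r})_{ij}=T'_{ij}.
$$
So $T'=\Pi Y^*X\Pi$, and $Y^*X$ has nine alternating factors once its two middle
column operators are merged. Finally,
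$$
T=R^*T'R=\widetilde R^*\,\Pi\,Y^*X\,\Pi\,\widetilde R,
\qquad
\widetilde R=\begin{pmatrix}A_1&A_3\end{pmatrix}
\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix}
\begin{pmatrix}I\\A_2\end{pmatrix}.
$$
This product has $3+1+9+1+3=17$ alternating factors.
\end{proof}

\subsection{Auxiliary results for the lower bounds}

For a $C^1$ diffeomorphism $\Phi:O\to O'$ between nonempty open subsets of
$\Omega$, define
\begin{equation}\label{eq:warp}
T_\Phi a:=|\det\Phi'|^{1/2}\,a\circ\Phi\ \text{ on }O,
\qquad T_\Phi a:=0\ \text{ on }\Omega\setminus O.
\end{equation}
This operator has norm one and is isometric on functions supported in $O'$. The
solution operators of transport equations along smooth divergence-free fields
tangent to the boundary have this form.

\subsubsection{Harmonic families}

Fix a unit vector $\ell$. A \emph{profile} is an element $U$ of
$\mathcal X=L^2(\Omega;C(\T;\C^n))$. Put $U^\lambda(x)=U(x,\lambda\ell\cdot x)$,
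so that $\|U^\lambda\|\le\|U\|_{\mathcal X}$. We call a family
$(v_\lambda)_{\lambda\ge1}$ in $L^2(\Omega;\C^n)$ \emph{harmonic} if, for each
$\varepsilon>0$, there is a finite set $\mathcal F\subset\mathcal X$ with
$$
\min_{U\in\mathcal F}\|v_\lambda-U^\lambda\|\le\varepsilon
\qquad\text{for all }\lambda\ge1.
$$
By Fej\'er's theorem and dominated convergence, the profiles may be taken to be
finite sums of terms $\psi(x)e(k\theta)$ with $\psi\in L^2$ and $k\in\Z$. Sums of
harmonic families are harmonic.

\begin{lemma}[Propagation of harmonic families]\label{lem:harmonic}
If $\ell\perp V(\cS)$, every $\cS$-MpNO maps harmonic families to harmonic
families.
\end{lemma}

\begin{proof}
Let $\Psi(z,x)$ be continuous up to $\partial\Omega$ and uniformly Lipschitz in
$z$. If $U$ is a profile, so is $\Psi(U(x,\theta),x)$, and
$\|\Psi(v_\lambda,\cdot)-\Psi(U^\lambda,\cdot)\|\le C\|v_\lambda-U^\lambda\|$.
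This covers the lifting, the projection, the activations, the biases and the
constant matrices.

A branch $\cK=\cK_{S,P}$ is bounded and linear. It therefore suffices to show
that $\cK(e(k\lambda\ell\cdot x)\psi)$ is harmonic for fixed $k$ and $\psi$. We
write this function as $e(k\lambda\ell\cdot x)\psi_\lambda$ and show that
$\{\psi_\lambda\}$ is relatively compact in $L^2(\Omega)$. A finite
$\varepsilon$-net of that set then supplies the profiles.

If $S$ is not free, then $\ell\perp V_S$. By Lemma~\ref{lem:normal}, $\cK$
commutes with the modulation, so $\psi_\lambda=\cK\psi$. If $S$ is free, the same
lemma gives a bounded symbol $m$ with
$$
\psi_\lambda=\mathsf R_\Omega\mathcal C_{-Q_S}\,m(\D+k\lambda\ell)\,u,
\qquad u=\mathcal C_{Q_S}\mathsf E_\Omega\psi.
$$
Approximate $u$ in $L^2$ by a function $u_0$ with compactly supported Fourier
transform. The resulting error in $\psi_\lambda$ is uniform in $\lambda$. The
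functions $m(\D+k\lambda\ell)u_0$ and their gradients are uniformly bounded.
Since $\Omega$ is bounded, their restrictions form a relatively compact set by
the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{proposition}[Obstruction]\label{prop:obstruction}
Let $\ell\perp V(\cS)$ be a unit vector, and suppose that
$\Phi'(x_0)^{\mathsf T}\ell\notin\Z\ell$ for some $x_0\in O$. Then every
$\cS$-MpNO with a Lipschitz activation satisfies
$$
\sup_{\|a\|\le1}\|T_\Phi a-\cN(a)\|\ge1.
$$
\end{proposition}

\begin{proof}
Take a ball $E$ around $x_0$, with closure in $O$, on which
$\Phi'^{\mathsf T}\ell\notin\Z\ell$. Let
$a_\lambda=c_\lambda1_{\Phi(E)}\cos(2\pi\lambda\ell\cdot x)$, with $c_\lambda>0$
chosen so that $\|a_\lambda\|=1$. The constants $c_\lambda$ are bounded for
$\lambda\ge1$. Hence $(a_\lambda)$ is harmonic, and so is $(\cN(a_\lambda))$ by
Lemma~\ref{lem:harmonic}.

For $\psi\in L^2$ and $k\in\Z$, the inner product of $T_\Phi a_\lambda$ with
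$e(k\lambda\ell\cdot x)\psi$ is a combination, with bounded coefficients, of
$$
\int_Eu(x)\,e\bigl(\lambda(\pm\ell\cdot\Phi(x)-k\ell\cdot x)\bigr)\,dx,
\qquad u=|\det\Phi'|^{1/2}\,\overline\psi\in L^1(E).
$$
Both phases are $C^1$ with nonvanishing gradient on $E$. They push $u\,dx$
forward to absolutely continuous measures on $\R$, so the integrals tend to zero
by the Riemann--Lebesgue lemma. Approximation by finitely many profiles now
gives $\langle\cN(a_\lambda),T_\Phi a_\lambda\rangle\to0$. Since
$\|T_\Phi a_\lambda\|=1$,
$$
\|T_\Phi a_\lambda-\cN(a_\lambda)\|
\ge\langle T_\Phi a_\lambda-\cN(a_\lambda),T_\Phi a_\lambda\rangle
\longrightarrow1. \qedhere
$$
\end{proof}

\subsubsection{Directional regularity}

Here $\Omega$ is convex and all transforms are free. For a pointwise map
$\Psi(z,x)$, put $\|\Psi\|_*=\Lip(\Psi)+\sup_x|\Psi(0,x)|$, where the Lipschitz
constant is taken jointly in $(z,x)$. A bias is a pointwise map independent of
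$z$. Define the \emph{gain} of an MpNO by
$$
\mathfrak g(\cN)=(1+\|\mathcal R\|_*)(1+\|\mathcal Q\|_*)
\prod_{i=1}^L\Bigl(1+\|W_i\|+\|b_i\|_*
+\sum_j(1+\|Q_{S_{ij}}\|)^2\|P_{ij}\|_\infty\Bigr).
$$
Matrices are measured in operator norm, so the width does not appear. Fix
$0<\alpha<1/2$ and a unit vector $y$. For $v\in L^2(\R^d;\C^n)$ set
$$
[v]=\sup_{t>0}t^{-\alpha}\|\tau_{ty}v-v\|,\qquad\tn v=\|v\|+[v].
$$
Functions on $\Omega$ are extended by zero.

\begin{lemma}[Propagation of directional regularity]\label{lem:directional}
Let $\Omega$ be convex and $\sigma(0)=0$. There is $C=C(\alpha,\Omega,\sigma)$
such that every MpNO of depth $L$ with free transforms satisfies
$\tn{\cN(a)}\le C^{L+1}\mathfrak g(\cN)(1+\tn a)$.
\end{lemma}

\begin{proof}
We first show that $[1_\Omega v]\le C[v]$. Let $u$ be the restriction of $v$ to
a line parallel to $y$, and let $m_t$ be the supremum of $\|u\|_{L^2(I)}$ over
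intervals $I$ of length $t$. For such an interval,
$$
\|u\|_{L^2(I)}
\le\tfrac12\bigl(\|u\|_{L^2(I)}+\|u\|_{L^2(I+t)}\bigr)+\tfrac12\|\tau_tu-u\|
\le2^{-1/2}m_{2t}+\tfrac12\|\tau_tu-u\|.
$$
Let $M_t$ be the $L^2$ norm of $m_t$ over all such lines. Then
$M_t\le2^{-1/2}M_{2t}+\frac12t^\alpha[v]$ and $M_t\le\|v\|$. Since $\alpha<1/2$,
iteration gives $M_t\le Ct^\alpha[v]$. By convexity,
$\tau_{ty}1_\Omega-1_\Omega$ is supported on each line in two intervals of
length $t$. Therefore
$\|\tau_{ty}(1_\Omega v)-1_\Omega v\|\le t^\alpha[v]+\sqrt2M_t$, as required.

Fourier multipliers commute with translations, so
$\tn{m(\D)v}\le\|m\|_\infty\tn v$. On $\Omega$, a chirp
$e^{\pm\pi ix\cdot Qx}$ differs from its translate by $ty$ by at most
$C(1+\|Q\|)t^\alpha$. Hence $\tn{\mathcal C_{\pm Q}v}\le C(1+\|Q\|)\tn v$ for
$v$ supported in $\Omega$. With Lemma~\ref{lem:normal}, these bounds give
$$
\tn{\cK_{S,P}v}\le C(1+\|Q_S\|)^2\|P\|_\infty\tn v.
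$$

Now let $w=1_\Omega\Psi(v,\cdot)$ with $v$ supported in $\Omega$. If $x$ and
$x-ty$ both lie in $\Omega$, then $t\le\operatorname{diam}\Omega$ and
$|\tau_{ty}w-w|\le\|\Psi\|_*(|\tau_{ty}v-v|+t)$ at $x$. If exactly one of them
does, then $|\tau_{ty}w-w|\le\|\Psi\|_*(|\tau_{ty}v-v|+1)$ at $x$, and the set
of such points has measure at most $C\min(t,1)$. Consequently
$\tn w\le C\|\Psi\|_*(1+\tn v)$. Finally, $\tn{Wv}\le\|W\|\tn v$ and
$\tn{\sigma(v)}\le\Lip(\sigma)\tn v$. The lemma follows by applying these
estimates to each layer.
\end{proof}

\section{Uniform approximation by metaplectic neural operators}\label{sec:main}

\subsection{The dichotomy}

Recall the subspace $V(\cS)$ from \eqref{eq:V}. The family $\cS$ may be
infinite, in which case each network selects finitely many of its members.

\begin{theorem}\label{thm:main}
Let $\cS\subset\Sp$ contain the identity. Assume that $\cS$ contains a free
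matrix or that $\partial\Omega$ is $C^1$. Let $\sigma$ be Lipschitz with
$\sigma(t)-\sigma(-t)=t$. The following are equivalent.
\begin{enumerate}
\item[\emph{(i)}] $V(\cS)=\R^d$.
\item[\emph{(ii)}] There is $N$ such that every linear contraction on
$L^2(\Omega;\C)$ equals a linear $\cS$-network whose depth, width, number of
branches per layer and symbol norms are at most $N$.
\item[\emph{(iii)}] There is $C$ such that every neural operator of depth $L$
and width $w$ coincides, on its whole input space, with an $\cS$-MpNO of depth
at most $CL$ and width at most $Cw$.
\item[\emph{(iv)}] For every linear operator $T$ of norm one on
$L^2(\Omega;\R)$, some $\cS$-MpNO satisfies $\sup_{\|a\|\le1}\|Ta-\cN(a)\|<1$.
\end{enumerate}
If \emph{(i)} fails, then \emph{(iv)} fails for an operator of the form
\eqref{eq:warp}. This last assertion holds for every Lipschitz activation and
needs no assumption on $\cS$ or $\partial\Omega$.
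\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} Call a set of operators on $L^2(\Omega;\C)$
\emph{controlled} if there is $N$ such that each of its members is a sum of at
most $N$ products of at most $N$ scalar branches from $\cS$, with symbols
bounded by $N$. Sums and products of two controlled sets are controlled, as are
bounded scalar multiples. It suffices to prove that the set of all contractions
is controlled. Indeed, we may pad the products with identity branches, compute
each product in its own channel, and absorb the initial copying and the final
summation into the symbols.

The branches of the identity are the multiplication operators. Since these
include the chirps, Lemma~\ref{lem:normal} shows that, for each $S\in\cS$, the
compressions to $\Omega$ of the contractions in $\mathfrak M_{V_S}$ are
controlled.

\medskip\noindent\emph{Step 1: coordinates.}
Among the spaces $V_S$ of non-free members of $\cS$, choose a minimal collection
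$V_1,\dots,V_r$ spanning $\R^d$. These spaces are proper, so $r\ge2$. By
minimality, for $i=1,2$ there is $\ell_i\ne0$ orthogonal to all $V_k$ with
$k\ne i$. It is not orthogonal to $V_i$, so there is $v_i\in V_i$ with
$\ell_i\cdot v_i=1$. The projection
$$
x\longmapsto x-(\ell_1\cdot x)v_1-(\ell_2\cdot x)v_2
$$
onto $\ell_1^\perp\cap\ell_2^\perp$ maps each $V_k$ into itself. Hence
$\ell_1^\perp\cap\ell_2^\perp$ has a basis $v_3,\dots,v_d$ in which each vector
lies in some $V_k$. Fix $x_0\in\Omega$. After shrinking the $v_j$ and rescaling
$\ell_1,\ell_2$ accordingly, we have
$$
\Omega_0:=\Bigl\{x_0+\sum_jy_jv_j:0<y_j<1\Bigr\}\subset\Omega.
$$
In the coordinates $y$, we have $\D_{y_j}=v_j\cdot\D$, and
$y_i=\ell_i\cdot(x-x_0)$ for $i=1,2$.

Each $V_k$ is orthogonal to $\ell_1$ or to $\ell_2$. Thus for every $j$ there is
$i(j)\in\{1,2\}$ such that all bounded functions of $(\D_{y_j},y_{i(j)})$ belong
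to one algebra $\mathfrak M_{V_k}$. Here $i(1)=2$ and $i(2)=1$. Identify
$L^2(\Omega_0)$ unitarily with $L^2(\T^d)$, and extend operators on it by zero to
$L^2(\Omega)$. Let $k_j\in\Z$ be the frequency dual to $y_j$. By
Lemma~\ref{lem:periodic} and multiplication by $1_{\Omega_0}$, the operators
\begin{equation}\label{eq:generators}
F(k_j,y_{i(j)})\quad(1\le j\le d),
\qquad f(y_1,\dots,y_d),
\qquad |F|,|f|\le1,
\end{equation}
are controlled.

\medskip\noindent\emph{Step 2: all operators on $\Omega_0$.}
Let $H_m=L^2(\T^m)$ in the variables $y_1,\dots,y_m$. We show by induction on
$m\ge2$ that the contractions on $H_m$, tensored with the identity in the other
variables, are controlled. For $m=2$ this is Proposition~\ref{prop:lattice},
since \eqref{eq:generators} contains $F(k_1,y_2)$ and $F(k_2,y_1)$.

Assume the claim for $m$ and put $j=m+1\le d$. Introduce a variable $u\in\T$
with dual frequency $\kappa$, and choose any unitary $U:L^2(\T_u)\to H_m$.
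Choose disjoint sets $E_\kappa\subset\T^m$, $\kappa\in\Z$, of positive measure.
Define isometries $s,s':L^2(\T_u)\to H_m$ by
$$
(s\phi)(y)=\phi(y_{i(j)}),\qquad
s'\bigl(e(\kappa u)\bigr)=|E_\kappa|^{-1/2}1_{E_\kappa}.
$$
With identity factors suppressed, on $L^2(\T_u\times\T_{y_j})$ we have
$$
F(k_j,u)=s^*F(k_j,y_{i(j)})\,s,
\qquad
F(\kappa,y_j)=s'^*\Bigl(\sum_{\kappa'}1_{E_{\kappa'}}(y_1,\dots,y_m)
F(\kappa',y_j)\Bigr)s'.
$$
The middle factors occur in \eqref{eq:generators}. The operators $sU^*$ and
$s'U^*$ and their adjoints are contractions on $H_m$, so they are controlled.
Therefore the contractive row and column operators of
$L^2(\T_u\times\T_{y_j})$, conjugated by $U$, are controlled.
Proposition~\ref{prop:lattice} gives the claim for $m+1$. Taking $m=d$, all
contractions on $L^2(\Omega_0)$ are controlled.

\medskip\noindent\emph{Step 3: passage to $\Omega$.}
For each $x\in\overline\Omega$ there are vectors $h_1,\dots,h_k$, each in some
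$V_S$ with $S\in\cS$, such that all the points $x+h_1+\dots+h_i$, $i\ge1$, lie in
$\Omega$ and the last lies in $\Omega_0$. If $\cS$ contains a free matrix, one
vector suffices. Otherwise, call two points of $\Omega$ equivalent if they are
joined by such steps through points of $\Omega$. The classes are open because
$v_1,\dots,v_d$ is a basis, so there is only one class. At a point of the $C^1$
boundary, some $\pm v_j$ points strictly inward and provides the first step.

The same vectors work for all points near $x$. By compactness, there are a
finite measurable partition $\Omega=\bigcup_\nu\Omega_\nu$ and vectors $t_\nu$
with $\Omega_\nu+t_\nu\subset\Omega_0$ such that $J_\nu=\tau_{t_\nu}1_{\Omega_\nu}$
and $J_\nu^*$ are products of cutoffs and compressed translations along spaces
$V_S$. These finitely many operators are controlled, and
$\sum_\nu J_\nu^*J_\nu=I$. For a contraction $T$,
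$$
T=\sum_{\mu,\nu}J_\mu^*\,(J_\mu TJ_\nu^*)\,J_\nu,
$$
and each middle factor is a contraction on $L^2(\Omega_0)$. This proves (ii).

\medskip\noindent\emph{(ii) implies (iii).}
Let $\iota_1,\iota_2,\dots$ be isometries of $L^2(\Omega;\C)$ with orthogonal
ranges, and define the isometry $\iota^{(n)}v=\sum_{i\le n}\iota_iv_i$ on
$L^2(\Omega;\C^n)$. By running $n$ networks in parallel, $\iota^{(n)}$ and its
adjoint are linear networks of depth $N$ and width at most $Nn$. A bounded
operator $T$ from $n$ to $n'$ channels satisfies
$$
T=\iota^{(n')*}\bigl(\iota^{(n')}T\iota^{(n)*}\bigr)\iota^{(n)}.
$$
It is therefore a linear network $\Lambda_{3N}\cdots\Lambda_1$ of width at most
$N\max(n,n')$.

Apply this to the complexification of each operator $T_i$ in the given neural
operator. Let every $\Lambda_k$ except the last produce the pair $(z,-z)$ in
place of $z$, and let the next layer begin by subtracting the two halves. The
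intervening activation then has no effect, since $\sigma(z)-\sigma(-z)=z$ on
real and imaginary parts. The last layer receives the bias $b_i$ in its real
part. The real parts of the channels thus reproduce
$v\mapsto\sigma(T_iv+b_i)$, whatever the imaginary parts are. Append unused
outputs to the lifting as imaginary parts, and let the projection ignore them.
The resulting MpNO has depth $3NL$ and at most $4Nw$ real channels.

\medskip\noindent\emph{(iii) implies (iv).}
The linear map $T$ is a neural operator of depth one. Use the lifting
$a\mapsto\sigma(a,-a)$, the hidden layer
$v\mapsto\sigma(T(v_1-v_2),-T(v_1-v_2))$ and the projection $v\mapsto v_1-v_2$.

\medskip\noindent\emph{(iv) implies (i), and the last assertion.}
If $V(\cS)\ne\R^d$, take a unit vector $\ell\perp V(\cS)$ and let
$\Phi(x)=x_0+\frac32(x-x_0)$ on a small ball around $x_0\in\Omega$. Then
$\Phi'^{\mathsf T}\ell\notin\Z\ell$, and Proposition~\ref{prop:obstruction}
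applies.
\end{proof}

\subsection{Partial Fourier transforms and evolution equations}

On a cube, two non-free transforms suffice without any other branch.

\begin{corollary}\label{cor:cube}
Let $\Omega=(0,1)^{d_1}\times(0,1)^{d_2}$ with $d_1,d_2\ge1$. Every bounded
linear operator on $L^2(\Omega;\C)$ is a product of seventeen branches
\eqref{eq:branch} with at most two channels, which alternate between the partial
Fourier transforms in the two groups of variables.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:lattice}, and then Lemma~\ref{lem:periodic} to each
entry of each factor.
\end{proof}

For free transforms, the obstruction includes every nonrigid incompressible
transport.

\begin{corollary}\label{cor:transport}
Let $\Phi$ be a volume-preserving $C^1$ diffeomorphism of $\Omega$ with
$\Phi'(x_0)\ne\pm I$ for some $x_0$. Every MpNO with free transforms and a
Lipschitz activation satisfies $\sup_{\|a\|\le1}\|a\circ\Phi-\cN(a)\|\ge1$.
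\end{corollary}

\begin{proof}
Here $V(\cS)=\{0\}$. If $\Phi'(x_0)^{\mathsf T}\ell\in\Z\ell$ for every $\ell$,
then $\Phi'(x_0)$ is a multiple of the identity, hence $\pm I$. Thus
Proposition~\ref{prop:obstruction} applies for some $\ell$.
\end{proof}

Under condition (i), transport with a nonlinear reaction term can be
approximated on balls, and so can any semilinear equation of the following kind.

\begin{corollary}\label{cor:pde}
Assume the hypotheses and condition \emph{(i)} of Theorem~\ref{thm:main}, with
$\sigma=\mathrm{ReLU}$. Let $(U(t))$ be a strongly continuous semigroup on
$L^2(\Omega;\R^n)$, and let $f:\R^n\to\R^n$ be Lipschitz with $|f(z)|=o(|z|)$ at
infinity. Let $u_a$ solve
$$
u_a(t)=U(t)a+\int_0^tU(t-s)f(u_a(s))\,ds.
$$
For each $\rho>0$ and all small $\varepsilon>0$, there is an $\cS$-MpNO of depth
$O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ with
$\sup_{\|a\|\le\rho}\|u_a(1)-\cN(a)\|\le\varepsilon$.
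\end{corollary}

\begin{proof}
Let $M=\sup_{t\le1}\|U(t)\|$. The $k$th Picard iterate starting from zero has
error at most $C_\rho(M\Lip f)^k/k!$ in $C([0,1];L^2)$. This is at most
$\varepsilon/2$ for some $k$ of the stated order. Fix this $k$.

Given $\delta>0$, choose $R$ with $|f(z)|\le\delta|z|/2$ for $|z|\ge R$. Clip the
argument to $[-R,R]^n$, which takes one ReLU layer, and approximate $f$ within
$\delta$ on that cube by a network with one hidden layer~\cite{Leshno}. The
composition $f_\delta$ satisfies $|f(z)-f_\delta(z)|\le\delta(1+|z|)$, and hence
$$
\|f(v)-f_\delta(w)\|\le\Lip(f)\|v-w\|+\delta(|\Omega|^{1/2}+\|w\|).
$$
By induction over the $k$ steps, replacing $f$ by $f_\delta$ changes the iterate
by at most $\varepsilon/2$ when $\delta$ is small, uniformly for $\|a\|\le\rho$.

The measure spaces $\Omega$ and $(0,1)\times\Omega$ are isomorphic modulo null
sets. Through such an isomorphism, store a function of space and time in $n$
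channels on $\Omega$. This identification commutes with the pointwise map
$f_\delta$. The map $(a,w)\mapsto U(t)a+\int_0^tU(t-s)w(s)\,ds$ is bounded and
linear into $L^2((0,1)\times\Omega;\R^n)$, and its value at $t=1$ is bounded and
linear into $L^2(\Omega;\R^n)$. Carrying $a$ in additional channels, each Picard
step takes a bounded number of layers of a neural operator. Now apply
Theorem~\ref{thm:main}(iii).
\end{proof}

\subsection{Separation on compact sets}

For $\lambda\ge1$ consider
$$
K_\lambda=\{a\in H^1(\Omega;\R):\|a\|\le1,\ \|\nabla a\|\le\lambda,\
\|a\|_\infty\le\lambda\}.
$$
This set is compact in $L^2$ and bounded in $L^\infty$. By~\cite{AR}, MpNOs with
a fixed free transform and a smooth, Lipschitz, nonpolynomial activation
approximate every bounded operator on $K_\lambda$. The next theorem bounds their
cost from below.

\begin{theorem}\label{thm:compact}
Let $\Omega$ be convex, let $\sigma$ be Lipschitz with $\sigma(0)=0$, and let
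$0<\alpha<1/2$. Let $\Phi$ be as in \eqref{eq:warp}, and suppose that
$\Phi'(x_0)$ is not a multiple of the identity for some $x_0\in O$. There are
$C,\lambda_0$, depending only on these data, with the following property. If
$\lambda\ge\lambda_0$ and an MpNO of depth $L$ with free transforms satisfies
$\sup_{a\in K_\lambda}\|T_\Phi a-\cN(a)\|\le1/2$, then
$$
C^{L+1}\,\mathfrak g(\cN)\ge\lambda^\alpha.
$$
\end{theorem}

\begin{proof}
Choose a unit vector $y$ such that $\Phi'(x_0)y$ is not parallel to $y$. Then
there is a unit vector $\ell\perp y$ with $\kappa:=\ell\cdot\Phi'(x_0)y>0$. Take a
ball $E$ around $x_0$, with closure in $O$, on which
$$
\Bigl|\frac{\ell\cdot\Phi'(x)y}{2\kappa}-\frac12\Bigr|\le\frac1{100}.
$$
Fix a real $\psi\in C_c^\infty(\Phi(E))$ with $\|\psi\|=1$. Let
$a_\mu=c_\mu\psi\cos(2\pi\mu\ell\cdot x)$ with $c_\mu>0$ and $\|a_\mu\|=1$, so that
$c_\mu\to\sqrt2$ as $\mu\to\infty$. For a small fixed $c>0$, $\mu=c\lambda$ and
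large $\lambda$, we have $a_\mu\in K_\lambda$. Since $\ell\perp y$, the norms
$\tn{a_\mu}$ in the direction $y$ are bounded.

The target is
$w_\mu:=T_\Phi a_\mu=c_\mu(T_\Phi\psi)\cos(2\pi\mu\ell\cdot\Phi)$, where
$T_\Phi\psi$ is continuous, has compact support in $E$ and has norm one. Put
$t=1/(2\kappa\mu)$. As $\mu\to\infty$,
$$
\mu\,\ell\cdot\bigl(\Phi(x)-\Phi(x-ty)\bigr)
\longrightarrow\frac{\ell\cdot\Phi'(x)y}{2\kappa}
$$
uniformly on $E$. Thus translation by $ty$ nearly reverses the sign of the
cosine, and
$\limsup_\mu\|\tau_{ty}w_\mu+w_\mu\|\le2\pi\sqrt2/100<1/4$. For large $\lambda$ we
get $\|\tau_{ty}w_\mu-w_\mu\|\ge7/4$. The assumed accuracy then gives
$$
t^\alpha[\cN(a_\mu)]\ge\|\tau_{ty}\cN(a_\mu)-\cN(a_\mu)\|\ge\tfrac34.
$$
Hence $[\cN(a_\mu)]\ge c'\lambda^\alpha$ with $c'>0$, and
Lemma~\ref{lem:directional} completes the proof.
\end{proof}

In particular, if the factors in $\mathfrak g(\cN)$ are bounded, the depth must
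be at least a constant times $\log\lambda$, at any width. At fixed depth the gain
must be at least a constant times $\lambda^\alpha$. Under condition (i) of
Theorem~\ref{thm:main}, the same operator $T_\Phi$ is represented with zero error
by one network, for all $\lambda$ at once. For a planar shear
$\Phi(x)=(x_1,x_2+g(x_1))$ with $g\in C^1(\R)$ and
$O=\Omega\cap\Phi^{-1}(\Omega)$, a single non-free branch with the unimodular
symbol $e(g(x_1)\xi_2)$ equals $T_\Phi$. Theorem~\ref{thm:compact} applies to it
whenever $g'$ is nonzero at some point of $O$.

\end{document}
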